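# Nearly Optimal Private Polynomial Queries of Constant Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolution is a linear query only while one of its two inputs is public. We study the general problem that arises otherwise: releasing $f(x)$, where $x\in\mathbb R^N$ is private and $f:\mathbb R^N\to\mathbb R^m$ is a public polynomial map of constant degree $k$. We show that, for every such $f$, the optimal root mean squared error under $(\varepsilon,\delta)$-differential privacy is determined by the largest factorization norm of the Jacobian of $f$, up to factors polylogarithmic in $m$ and $N$. For $\varepsilon\le1$ and $\delta\le\varepsilon/6$, this holds on every box of histograms with sides at least $k/\varepsilon$. For constant $\varepsilon$ it also holds on the Boolean cube, with $f$ written in multilinear form. An unbiased polynomial-time algorithm attains the bound up to further factors polylogarithmic in $1/\delta$. A second algorithm, which is not efficient, attains it with $\delta=0$. As applications, we determine the error of convolving two private sequences and, for constant $\varepsilon$, the error exponent of rooted subgraph counting for every fixed pattern without isolated vertices.

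## BACKGROUND

The noise needed to answer linear queries is well understood. Fawaz, Muthukrishnan and Nikolov [FMN13] gave a nearly optimal algorithm for convolving a private sequence with any public one. They pointed to two further goals: instance optimality for general workloads, and an account of the gap between pure and approximate privacy. For linear workloads, near optimality was obtained under pure privacy in [HT10, BDKT12] and under approximate privacy in [NTZ13], which also bounds the gap. Edmonds, Nikolov and Ullman [ENU20] showed that on large databases the right quantity is a factorization norm of the query matrix. Recent work computes optimal factorizations for particular workloads [LNT25] and finds factorizations online [NTU26].

All of these results require linearity. Products of two private polynomials, mismatch counts between two private strings, autocorrelations and subgraph counts fall outside them.

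For nonlinear queries, one can calibrate noise to global or smooth sensitivity [DMNS06, NRS07], or use inverse sensitivity [AD20]. Sharper results concern a single statistic [KRSY11, CLPS24] or a particular family, such as triangle counts across cuts [PX25]. The closest use of factorization norms is by Ghazi et al. [GKKMS23], who treat one quadratic form in the local model. To our knowledge, no earlier work characterizes the error of an arbitrary workload of polynomial queries, even in degree two.

## SUMMARY

Let $f:\mathbb R^N\to\mathbb R^m$ have total degree at most $k$, and degree at most $\kappa$ in each variable, where $1\le\kappa\le k$. Write $Jf$ for its Jacobian. Throughout,
$$0<\varepsilon\le1,\qquad r=\lfloor1/\varepsilon\rfloor,\qquad \ell=\ln(3mN).$$
Positive constants $c_k,C_k$ depend only on $k$ and may change from line to line.

Let $\mathcal D$ be the set of nonnegative diagonal $N\times N$ matrices of trace one. Let $\mathcal W$ be either $\{I/m\}$ or the set of nonnegative diagonal $m\times m$ matrices of trace one. Define
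$$\operatorname{err}(\mathcal A,x)=\max_{W\in\mathcal W}\Big(\mathbb E\|W^{1/2}(\mathcal A(x)-f(x))\|^2\Big)^{1/2},\qquad 
\gamma(A)=\max_{W\in\mathcal W,\,D\in\mathcal D}\|W^{1/2}AD^{1/2}\|_*,$$
where $\|\cdot\|_*$ is the trace norm. The first choice of $\mathcal W$ measures the mean squared error over all queries, and $\gamma$ is then the norm $\gamma_F$ of [ENU20]. The second measures the expected squared error of the worst query, and $\gamma$ is then $\gamma_2$ [LSS08]. Our results hold for both choices. Put
$$\operatorname{LB}(f,x)=r\max_{y\in x+[0,r]^N}\gamma(Jf(y)).$$

**Theorem 1.** Let $0\le\delta\le\varepsilon/6$. For every $(\varepsilon,\delta)$-differentially private algorithm $\mathcal A$ and every $x$, some $x'\in x+r\{0,\dots,\kappa\}^N$ has $\operatorname{err}(\mathcal A,x')\ge c_k\operatorname{LB}(f,x)$.

**Theorem 2.** For $0<\delta\le1/2$ there is an unbiased $(\varepsilon,\delta)$-differentially private algorithm such that, for every $x\in\mathbb R^N$,
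$$\operatorname{err}(\mathcal A,x)\le C_k\log^{O(k^2)}(3mN/\delta)\,\operatorname{LB}(f,x).$$
For fixed $k$, given the coefficients of $f$, it uses polynomially many arithmetic operations and Gaussian samples.

**Theorem 3.** There is an $(\varepsilon,0)$-differentially private algorithm with $\operatorname{err}(\mathcal A,x)\le C_k\ell^{O(k^2)}\operatorname{LB}(f,x)$ for every $x\in\mathbb R^N$.

**Corollary 4.** Let $0\le\delta\le\varepsilon/6$.

(a) On any box $\Omega$ with integer corners and all sides at least $\kappa r$, the optimal worst-case error lies between $c_k$ and $C_k\ell^{O(k^2)}$ times $\max_{x\in\Omega}\operatorname{LB}(f,x)$.

(b) If $f$ is multilinear, the optimal worst-case error on $\{0,1\}^N$ lies between $c_k$ and $C_k\ell^{O(k^2)}\varepsilon^{-k}$ times $\max_{y\in[0,1]^N}\gamma(Jf(y))$.

Thus a workload of constant degree is about as hard as its hardest linearization, and pure privacy costs only a polylogarithmic factor. Our algorithms are not told the box $\Omega$, so each is nearly optimal on all such boxes at once. For $k=1$, the cited results have better logarithmic factors.

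The algorithm publishes noisy copies of $x$ and expands $f$ around them, as two-round triangle counting protocols do [IMC21]. This leaves multilinear maps of independent Gaussian vectors. The noncommutative Khintchine inequality shows how to protect any *one* argument of such a map. However, different arguments may call for different, overlapping factorizations. The main step, Theorem 12, reconciles them, so that a group of arguments can be measured and eliminated without making the remaining arguments much harder to protect.

## DETAILED DESCRIPTION

### Notation and Privacy Model

Vectors $x,x'$ are neighbors if $\|x-x'\|_1\le1$. An algorithm is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all neighbors and all events $E$. An unmarked norm of a vector, matrix or tensor is Euclidean.

We use Sion's minimax theorem and two standard inequalities.

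**Hypercontractivity** [Jan97]. A Hilbert-space-valued polynomial $p$ of degree at most $d$ in standard Gaussians satisfies $\|p\|_{L_q}\le(q-1)^{d/2}\|p\|_{L_2}$ for $q\ge2$. Hence, if $\|p\|_{L_2}\le1$, its norm exceeds $C_d\log^{d/2}(2/\beta)$ with probability at most $\beta$. The largest norm among $n$ such polynomials has $L_2$ norm at most $C_d\log^{d/2}(2n)$.

**Noncommutative Khintchine inequality** (see [Tro15, Theorem 4.1.1]). For $n_1\times n_2$ matrices $A_i$ and independent uniform signs $\chi_i$,
$$\mathbb E\Big\|\sum\chi_iA_i\Big\|_{op}^2\le C\log(n_1+n_2)\max\Big\{\Big\|\sum A_iA_i^T\Big\|_{op},\Big\|\sum A_i^TA_i\Big\|_{op}\Big\}.$$

We also need a bound on the growth of polynomials.

**Lemma 5.** Let $A$ be a polynomial map of degree at most $k-1$ into a normed space, with norm at most one on $x+[0,r]^N$. Let $q\le k$, $\lambda\ge1$ and $\|u_1\|_\infty,\dots,\|u_q\|_\infty\le\lambda r$. Then every coefficient of $t\mapsto A(x+\sum_st_su_s)$ has norm at most $C_k\lambda^{k-1}$.

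*Proof.* Let $c$ be the center of the box. The polynomial $A(c+t_0(x-c)+\sum_st_su_s/\lambda)$ has norm at most one when all $|t_s|\le1/(2q+2)$. By interpolation, its coefficients have norm at most $C_k$. Set $t_0=1$ and rescale. ∎

Let $F(x_1,\dots,x_k)$ be the symmetric map, affine in each argument, with $F(x,\dots,x)=f(x)$. Let $\partial_sF$ be its Jacobian in $x_s$. By polarization, $\partial_sF(x+u_1,\dots,x+u_k)$ is a fixed linear combination of the coefficients of $t\mapsto Jf(x+\sum_jt_ju_j)$. Therefore
$$\gamma(\partial_sF(x_1,\dots,x_k))\le C_k\lambda^{k-1}\operatorname{LB}(f,x)/r\quad\text{if all }\|x_j-x\|_\infty\le\lambda r,\ \lambda\ge1.\tag{1}$$

### Lower Bounds

We apply Assouad's method along directions given by trace-norm duality. This bounds an average Jacobian, and extrapolation then recovers the Jacobian at a point.

*Proof of Theorem 1.* Let $\alpha$ be the largest error on the grid $x+r\{0,\dots,\kappa\}^N$, and fix $y\in x+[0,r]^N$.

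Let $P,Q$ be the output distributions at adjacent grid points. Group privacy gives $P(E)\le eQ(E)+1/2$ for every $E$. Taking $E$ to be the set where $P$ has the larger density,
$$\int\min(dP,dQ)=Q(E)+P(E^c)\ge1/(2e)>1/6.$$
Hence every real statistic $Y$ and all reals $a,b$ satisfy
$$\mathbb E_P(Y-a)^2+\mathbb E_Q(Y-b)^2\ge(a-b)^2/12.\tag{2}$$

Let $\mu$ be a product distribution on the grid whose one-dimensional atoms all have mass at least $1/(2\kappa+2)$. Define $A_\mu$ to be the matrix whose $i$-th column is the expectation of $\partial_if$ at $x'\sim\mu$, with $x'_i$ replaced by $y_i$. Choose $W,D$ attaining $\gamma(A_\mu)$. By duality, there is a matrix of operator norm at most one, with columns $u_i$, such that
$$\gamma(A_\mu)=\sum_iD_{ii}^{1/2}\langle u_i,W^{1/2}A_\mu e_i\rangle\le\Big(\sum_i\langle u_i,W^{1/2}A_\mu e_i\rangle^2\Big)^{1/2}.$$

Fix $i$ and condition on the other coordinates of $x'$. As a function of $t=(x_i'-x_i)/r$, the quantity $\phi(t)=\langle u_i,W^{1/2}f(x')\rangle$ is a polynomial of degree at most $\kappa$. Its derivative on $[0,1]$ is thus bounded by $C_k\max_{0\le j<\kappa}|\phi(j+1)-\phi(j)|$. Apply (2) to $Y=\langle u_i,W^{1/2}\mathcal A(x')\rangle$, remove the conditioning, and use Jensen's inequality:
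$$\mathbb E\langle u_i,W^{1/2}(\mathcal A(x')-f(x'))\rangle^2\ge c_kr^2\langle u_i,W^{1/2}A_\mu e_i\rangle^2.$$
The left sides sum to at most $\alpha^2$, because the $u_i$ are the columns of a contraction. So $r\gamma(A_\mu)\le C_k\alpha$.

Now let $\nu_j$ be the signed measure of Lagrange weights that evaluates polynomials of degree $\kappa$ at $y_j$ from the grid values of coordinate $j$. Its weights sum to one and are bounded by $C_k$. Let $\mu_\lambda$ be the product of the measures $(1-\lambda)\,\mathrm{uniform}+\lambda\nu_j$. For $|\lambda|\le c_k$, this is a distribution of the kind just considered.

Each monomial of $\partial_if$ involves at most $k-1$ variables, so $A_{\mu_\lambda}$ is a polynomial of degree at most $k-1$ in $\lambda$. Its value at $\lambda=1$ is $Jf(y)$. Interpolating from $k$ fixed points of $[-c_k,c_k]$ gives $r\gamma(Jf(y))\le C_k\alpha$. ∎

For integer $x$, the proof uses the algorithm only at integer points.

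### Upper Bounds

#### Factorizations of tensors

Let $S\subseteq[k]$. A *tensor with slots $S$* is a multilinear map $T(z_S)\in\mathbb R^m$ of vectors $z_s\in\mathbb R^N$, $s\in S$. We identify it with its array of coefficients, and use the following notation.

- For nonempty $V\subseteq S$, the matrix $T_{[V]}$ has rows indexed by the slots in $V$, and columns indexed by the other slots and the output. Put $\|T\|_V=\|T_{[V]}\|_*$.
- $T^{s,i}$ is the slice obtained by putting $e_i$ in slot $s$.
- $W$ acts on the output, and $\|T\|_{\mathcal W}=\max_W\|W^{1/2}T\|$.
- $D_s$ is $D$ acting on slot $s$, and $D_K=\sum_{s\in K}D_s$.

For $s\in S$ and nonempty $K\subseteq V$, define the norms
$$\|T\|_{(s)}=\min\sum_{V\ni s}\|T_V\|_V,\qquad\gamma_{V,K}(T)=\max_{W,D}\|W^{1/2}D_K^{1/2}T\|_V,\qquad\Gamma(T)=\max_{s\in S}\min\sum_{V\ni s}\gamma_{V,\{s\}}(T_V).$$
Both minima are over decompositions $T=\sum_{V\ni s}T_V$. Applying a contraction to one slot or to the output does not increase $\|\cdot\|_V$ or $\|\cdot\|_{(s)}$. Norms of the first kind appear in [HP93], and as latent trace norms in [TS13].

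A *factorization across $V$* is an identity $T(z_S)=R(z_{S\setminus V})B(z_V)$, with $R$ a matrix-valued and $B$ a vector-valued multilinear map. Equivalently, it is a matrix factorization $T_{[V]}^T=RB$.

**Lemma 6.**

(a) $\|W^{1/2}D_K^{1/2}T\|_V$ is concave in $(W,D)$.

(b) There is a factorization across $V$, of inner dimension $N^{|V|}$, with $\|R\|_{\mathcal W}\le2\gamma_{V,K}(T)$ and $\|B^{s,i}\|\le1$ for all $s\in K$ and all $i$.

(c) Every factorization across $V\ni s$ satisfies $\gamma_{V,\{s\}}(T)\le\|R\|_{\mathcal W}\max_i\|B^{s,i}\|$. In particular, $\Gamma(T)\le\|T\|_{\mathcal W}$.

*Proof.* With $M=T_{[V]}^T$, the variational formula for the trace norm reads
$$\|W^{1/2}D_K^{1/2}T\|_V=\inf_{P\succ0}\tfrac12\Big(\operatorname{tr}(WMP^{-1}M^T)+\operatorname{tr}(D_KP)\Big).$$
The expression being minimized is linear in $(W,D)$, which proves (a). It is also convex in $P$.

For (b), assume $T\ne0$. The minimax theorem gives $P$ with $a^2+b^2\le4\gamma_{V,K}(T)$, where $a=\|MP^{-1/2}\|_{\mathcal W}$ and $b^2=\max_D\operatorname{tr}(D_KP)$. Take $R=bMP^{-1/2}$ and $B=P^{1/2}/b$.

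Part (c) follows from $\|XY\|_*\le\|X\|\|Y\|$. For its last assertion take $V=\{s\}$ and $B=I$. ∎

**Lemma 7.** Fix sets $K_a\subseteq V_a$ for $a=1,\dots,p$, and an affine space of tuples $(T_1,\dots,T_p)$. Suppose that, for each $W\succ0$ in $\mathcal W$ and each $D\succeq I/(2N)$ in $\mathcal D$, some tuple has $\sum_a\|W^{1/2}D_{K_a}^{1/2}T_a\|_{V_a}\le\beta$. Then some tuple has $\sum_a\gamma_{V_a,K_a}(T_a)\le3p\beta$.

*Proof.* Any $(W,D)$ is dominated by twice the pair $((W+I/m)/2,(D+I/N)/2)$. So the hypothesis holds for all $(W,D)$ with $2\beta$ in place of $\beta$. The sum is convex in the tuple and concave in $(W,D)$. By the minimax theorem, one tuple makes it at most $3\beta$ for all $(W,D)$. ∎

**Lemma 8.**

(a) $\Gamma(T)\le C_k\ell^{k/2}\max_{s,\chi}\gamma(T(\chi_{S\setminus s},\cdot))$, where $\chi$ ranges over tuples of sign vectors.

(b) If $U\subsetneq S$ and $z_U$ is standard Gaussian, then $\|\Gamma(T(z_U,\cdot))\|_{L_2}\le C_k\ell^{k/2}\Gamma(T)$.

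*Proof.* (a) By Lemma 7, it suffices to bound $\|T'\|_{(s)}$ for $T'=W^{1/2}D_s^{1/2}T$. By duality, this norm equals $\langle T',Y\rangle$ for some $Y$ with $\|Y_{[V]}\|_{op}\le1$ for all $V\ni s$. For independent random signs,
$$\langle T',Y\rangle=\mathbb E\langle T'(\chi,\cdot),Y(\chi,\cdot)\rangle\le\max_\chi\gamma(T(\chi,\cdot))\;\mathbb E\|Y(\chi,\cdot)\|_{op}.$$
Apply the Khintchine inequality one slot at a time, bounding each maximum by a sum. Each application moves a slot to either the rows or the columns. Thus
$$\mathbb E\|Y(\chi,\cdot)\|_{op}^2\le(C_k\ell)^{|S|-1}\sum_{V\ni s}\|Y_{[V]}\|_{op}^2,$$
which proves (a).

(b) Fix $t\in S\setminus U$. Take the optimal decomposition $T=\sum_{V\ni t}T_V$ and factor $T_V=R_VB_V$ by Lemma 6(b), with $K=\{t\}$. Substituting $z_U$ leaves a factorization across $V\setminus U$.

Substitution preserves the mean squared norm of each of the $m$ output slices of $R_V$ and each of the $N$ slices $B_V^{t,i}$. By hypercontractivity, the largest factor by which a slice grows has $L_2$ norm at most $C_k\ell^{|U\setminus V|/2}$ for $R_V$, and at most $C_k\ell^{|U\cap V|/2}$ for $B_V$. These two factors are independent. Since every $W$ is diagonal, Lemma 6(c) applies and bounds the contribution of $T_V$. Sum over $V$ and $t$. ∎

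#### Splitting a tensor

Let $Q$ be an orthogonal projection acting on the slots in $U$. Call it *$\theta$-spread* if
$$\operatorname{tr}_{U\setminus K}Q\preceq\theta^2I\qquad\text{for every nonempty }K\subsetneq U,$$
where $\operatorname{tr}_{U\setminus K}$ is the partial trace. A projection on a single slot is always spread, and a subprojection of a spread projection is spread. The notion resembles the eigenregularity of [DS14]. Two sets *cross* if they intersect and neither contains the other.

**Lemma 9.** Let $Q$ be $\theta$-spread on $U$.

(a) $\|(I-Q)T\|_{(t)}\le(1+\theta)\|T\|_{(t)}$ for every $T$ and every slot $t$.

(b) If $Q'$ is $\theta$-spread on a set $V$ that crosses $U$, then $\|QQ'\|_{op}\le\theta^2$.

*Proof.* (a) Consider one term $T_V$, $V\ni t$, of an optimal decomposition. If $U\subseteq V$ or $U\cap V=\emptyset$, then $I-Q$ multiplies $(T_V)_{[V]}$ by a projection on one side, so $\|T_V\|_V$ does not increase.

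Otherwise $U\cap V$ is a nonempty proper subset of $U$. We claim that $\|QT_V\|_{U\cup V}\le\theta\|T_V\|_V$. By the singular value decomposition, we may assume $T_V=a\otimes b$ with unit vectors $a$ and $b$, where $a$ occupies the slots in $V$. Then
$$(QT_V)_{[U\cup V]}=Q(a\otimes I_{U\setminus V})\cdot b_{[U\setminus V]}.$$
The second factor has Euclidean norm one. The first has squared Euclidean norm $\langle a,(\operatorname{tr}_{U\setminus V}Q)a\rangle\le\theta^2$. This proves the claim. Since $t\in U\cup V$, we may add $-QT_V$ to the term indexed by $U\cup V$, and (a) follows.

(b) Write an orthonormal basis of the range of $Q$ as matrices $M_a$, with rows $U\setminus V$ and columns $U\cap V$. Write one for $Q'$ as matrices $M'_b$, with rows $U\cap V$ and columns $V\setminus U$. Spreadness gives $\sum_aM_aM_a^T\preceq\theta^2I$ and $\sum_bM_b'^TM'_b\preceq\theta^2I$. Vectors in the two ranges have the form $u=\sum_aM_a\otimes c_a$ and $v=\sum_bd_b\otimes M'_b$. By Cauchy–Schwarz,
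$$|\langle u,v\rangle|=\Big|\sum_{a,b}\langle M_a^Td_b,M'_bc_a\rangle\Big|\le\theta\|v\|\cdot\theta\|u\|.\qquad∎$$

Part (b) is also a case of the operator form of strong subadditivity in [LKH23]. The next lemma finds a spread projection that captures a constant fraction of $T$. Its point is that a suitably weighted optimal decomposition is automatically spread.

**Lemma 10.** Let $d=|S|$, $0<\theta\le2^{-d}$, $T\ne0$ and $\mu=\min_s\|T\|_{(s)}$. There are a nonempty $U\subseteq S$ and a $\theta$-spread projection $Q$ on $U$ with
$$\|QT\|\ge2^{-d-2}\|T\|,\qquad\|QT\|_U\le2^{d+1}\theta^{1-d}\mu.$$

*Proof.* Put $w_U=\theta^{-|U|}$. Choose $T=\sum_{U\ne\emptyset}T_U$ to minimize $\sum_Uw_U\|T_U\|_U$. The minimum is at most $\theta^{-d}\mu$, so $\|T_U\|_U\le\theta^{1-d}\mu$ for every $U$. By duality there is a tensor $Y$ with
$$\|Y_{[U]}\|_{op}\le w_U,\qquad\langle Y,T_U\rangle=w_U\|T_U\|_U\qquad\text{for all }U.$$
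Write $(T_U)_{[U]}=\sum_a\sigma_ap_aq_a^T$ with positive singular values. The two conditions force $Y_{[U]}q_a=w_Up_a$ and $Y_{[U]}^Tp_a=w_Uq_a$. Define
$$\Pi_U=\sum_ap_ap_a^T,\qquad\rho_U=w_U^{-1}\sum_a\sigma_ap_ap_a^T,\qquad G_U=Y_{[U]}Y_{[U]}^T.$$
Then $T_U=\rho_UY$, $\;G_U\rho_U=w_U^2\rho_U$, and $w_U^2\Pi_U\preceq G_U$. For nonempty $K\subsetneq U$ we have $\operatorname{tr}_{U\setminus K}G_U=G_K\preceq w_K^2I$. Hence $\Pi_U$ is $\theta$-spread.

Next we show that the terms $T_U$ cannot cancel substantially. There are three cases for $U\ne V$.

- If $U$ and $V$ are disjoint, then $\langle T_U,T_V\rangle=\langle Y,(\rho_U\otimes\rho_V)Y\rangle\ge0$.
- If $V\subset U$, then $\langle T_U,T_V\rangle=\operatorname{tr}(G_U\rho_U(\rho_V\otimes I))=w_U^2\operatorname{tr}(\rho_U(\rho_V\otimes I))\ge0$.
- If they cross, Lemma 9(b) gives $\langle T_U,T_V\rangle\ge-\theta^2\|T_U\|\|T_V\|$.

Therefore $\|T\|^2\ge(1-2^d\theta^2)\sum_U\|T_U\|^2\ge\frac12\sum_U\|T_U\|^2$.

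Choose $U$ with $\langle T,T_U\rangle\ge2^{-d}\|T\|^2$. Let $Q\preceq\Pi_U$ project onto those $p_a$ with $\sigma_a>\tau$, where $\tau=4^{-d-1}\|T\|^2/\|T_U\|_U$. Then $\|(I-Q)T_U\|^2\le\tau\|T_U\|_U=4^{-d-1}\|T\|^2$. It follows that $\langle QT,T_U\rangle\ge2^{-d-1}\|T\|^2$. As $\|T_U\|\le2\|T\|$, this gives the first bound.

Finally, $\operatorname{rank}Q\le\|T_U\|_U/\tau$, so $\|QT\|_U\le\sqrt{\operatorname{rank}Q}\,\|T\|\le2^{d+1}\|T_U\|_U$. ∎

**Lemma 11.** Every $T$ has a decomposition $T=\sum_{U\ne\emptyset}T_U$ such that, for all $U$ and $t$,
$$\|T_U\|_U\le C_k\ell^k\min_s\|T\|_{(s)},\qquad\|T_U\|_{(t)}\le C_k\ell^k\|T\|_{(t)}.$$

*Proof.* Let $d=|S|$, $L=\lceil4^{d+2}\ln(3N)\rceil$ and $\theta=1/L$. Start with remainder $T$. For $L$ steps, or until the remainder vanishes, apply Lemma 10 to the remainder $T'$, add $QT'$ to $T_U$, and replace $T'$ by $(I-Q)T'$.

By Lemma 9(a), every remainder satisfies $\|T'\|_{(t)}\le e\|T\|_{(t)}$ for all $t$. Each removed piece therefore has
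$$\|QT'\|_{(t)}\le2e\|T\|_{(t)},\qquad\|QT'\|_U\le2^{d+1}eL^{d-1}\min_s\|T\|_{(s)}.$$
There are at most $L$ pieces.

Each step multiplies $\|T'\|^2$ by at most $1-4^{-d-2}$. So the last remainder satisfies, for every $t$,
$$\|T'\|_{\{t\}}\le\sqrt N\|T'\|\le\|T\|\le\min_s\|T\|_{(s)}.$$
Add it to any term indexed by a singleton. ∎

**Theorem 12.** Every tensor $T$ with a nonempty set of slots has a decomposition $T=\sum_{U\neq\emptyset}T_U$ with
$$\sum_U\big(\gamma_{U,U}(T_U)+\Gamma(T_U)\big)\le C_k\ell^{2k}\,\Gamma(T).\tag{3}$$

*Proof.* Apply Lemma 7 to tuples consisting of the $T_U$ together with decompositions $T_U=\sum_{V\ni t}T_{U,t,V}$, one for each $U$ and $t$. It then suffices to find, for fixed $W\succ0$ and $D\succeq I/(2N)$, a decomposition in which
$$\|W^{1/2}D_U^{1/2}T_U\|_U\quad\text{and}\quad\|W^{1/2}D_t^{1/2}T_U\|_{(t)}$$
are at most $C_k\ell^{2k}\Gamma(T)$ for all $U$ and $t$.

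Partition $[N]$ into $O(\ell)$ classes, on each of which $D_{ii}$ varies by a factor of at most two. Choosing one class per slot cuts $W^{1/2}T$ into at most $C_k\ell^k$ blocks. Let $T'$ be a block on which $D_{ii}\in[\beta_s,2\beta_s]$ in slot $s$. For every $s$,
$$\sqrt{\beta_s}\,\|T'\|_{(s)}\le\|W^{1/2}D_s^{1/2}T\|_{(s)}\le\Gamma(T).$$
Split $T'$ by Lemma 11, and restrict the pieces $T'_U$ to the block. Using the slot with the largest $\beta_s$,
$$\|D_U^{1/2}T'_U\|_U\le\sqrt{2k\max_s\beta_s}\;C_k\ell^k\min_s\|T'\|_{(s)}\le C_k\ell^k\Gamma(T).$$
Similarly, $\|D_t^{1/2}T'_U\|_{(t)}\le\sqrt{2\beta_t}\,C_k\ell^k\|T'\|_{(t)}\le C_k\ell^k\Gamma(T)$. Sum over the blocks and multiply by $W^{-1/2}$. ∎

#### The algorithm

We state the algorithm for an input $X=(x_1,\dots,x_k)$. To answer $f(x)$, run it with every $x_s=x$. Each $g$ below is a fresh standard Gaussian vector. All other choices follow a fixed deterministic rule.

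> **Algorithm 1: RECURSIVE FACTORIZATION** (scale $\sigma\ge r$)
>
> 1. Publish $b_s=x_s+\sigma g_s$ for $s\in[k]$. Set $z_s=(x_s-b_s)/\sigma$.
> 2. Expand $F(b_1+\sigma z_1,\dots,b_k+\sigma z_k)=\sum_{S\subseteq[k]}T^S(z_S)$ into multilinear parts.
> 3. Output $\sum_S\mathrm{Estimate}(T^S,S)$.
>
> **Estimate**$(T,S)$
>
> 1. If $S=\emptyset$, return the vector $T$.
> 2. Find $T=\sum_UT_U$ minimizing the left side of (3) within a factor of two.
> 3. For each $U$, factor $T_U=R_UB_U$ by Lemma 6(b) with $K=V=U$, and publish $w_U=B_U(z_U)+g_U$.
> 4. Return $\sum_U\mathrm{Estimate}(R_U(\cdot)w_U,\,S\setminus U)$.

Fix $X$. The vectors $z_s=-g_s$ are independent standard Gaussians. Since $F$ is affine in each argument, $T^S$ depends only on the $b_t$ with $t\notin S$. By induction along the recursion:

> (★) The tensor passed to a call with slots $S$ is independent of $z_S$.

The published values form a transcript $o=(o_1,\dots,o_M)$ with $M\le C_k$, where we record $b_s$ as $o_s=b_s/\sigma$. The output is a function of $o$. The transcript has density
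$$p(o\mid X)\propto\exp\Big(-\tfrac12\sum_a\|o_a-v_a(X;o)\|^2\Big),\tag{4}$$
with a normalizing constant independent of $X$. Here $v_a$ is either $x_s/\sigma$ or $B_U\big(((x_s-b_s)/\sigma)_{s\in U}\big)$. It depends on $o$ only through $o_1,\dots,o_{a-1}$, and it is affine in each coordinate of $X$.

**Lemma 13.** Suppose $\|x_s-x\|_\infty\le\lambda\sigma$ for all $s$, where $\lambda\ge1$. Then Algorithm 1 is an unbiased estimator of $F(X)$ with error at most $C_k\ell^{O(k^2)}(\sigma/r)^k\lambda^{k-1}\operatorname{LB}(f,x)$.

*Proof.* We first show by induction that, for fixed $T$ with $1\le|S|\le d$, Estimate is unbiased for $T(z_S)$ and has error at most $E_d\Gamma(T)$. A call with no slots is exact, so we start from $E_0=0$. Put
$$T'_U=R_U(\cdot)w_U=T_U(z_U,\cdot)+R_U(\cdot)g_U.$$
The error of the call is
$$\sum_U\big[\mathrm{Estimate}(T'_U,S\setminus U)-T'_U(z_{S\setminus U})\big]+\sum_UR_U(z_{S\setminus U})g_U.$$
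Each term of the second sum has mean zero and error $\|R_U\|_{\mathcal W}\le2\gamma_{U,U}(T_U)$.

In the first sum, only $U\ne S$ contributes. Conditioned on $(z_U,g_U)$, such a term has mean zero and error at most $E_{d-1}\Gamma(T'_U)$. Apply Lemma 8(b) to $T_U(z_U,\cdot)$. For $R_U(\cdot)g_U$, apply Lemma 6(c) and hypercontractivity on its $m$ output slices. Together these give
$$\|\Gamma(T'_U)\|_{L_2}\le C_k\ell^{k/2}\big(\Gamma(T_U)+\|R_U\|_{\mathcal W}\big).$$
By Theorem 12, we may take $E_d=C_k\ell^{2k}(1+\ell^{k/2}E_{d-1})$. Hence $E_k\le C_k\ell^{O(k^2)}$.

It remains to bound $\Gamma(T^S)$. The matrix $T^S(\chi_{S\setminus s},\cdot)$ is $\sigma$ times an iterated finite difference of $\partial_sF$. The arguments in this difference are $b_t$ for $t\notin S$, and $x$ or $x+\sigma\chi_t$ for $t\in S$. All lie within $\sigma(\lambda+\max_t\|g_t\|_\infty)$ of $x$ in the maximum norm. By (1) and Lemma 8(a),
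$$\|\Gamma(T^S)\|_{L_2}\le C_k\ell^k(\sigma/r)^k\lambda^{k-1}\operatorname{LB}(f,x).$$
Use (★) to condition on $T^S$, and sum over $S$. ∎

*Proof of Theorem 2.* Take $\sigma=C_k\log^{k/2}(2/\delta)/\varepsilon$ with $C_k$ large.

**Privacy.** Let $X=(x,\dots,x)$ and $X'=(x+u,\dots,x+u)$ with $\|u\|_1\le1$. Draw $o$ from $p(\cdot\mid X)$ and put $\Delta_a=v_a(X';o)-v_a(X;o)$. For the first $k$ measurements, $\|\Delta_a\|\le1/\sigma$. For each later one,
$$\Delta_a=\sum_{\emptyset\ne K\subseteq U}\sigma^{-|K|}B_U(u_K,z_{U\setminus K}),$$
where $u_K$ puts $u$ in every slot of $K$.

Every slice of $B_U$ has norm at most one, and $\|u\|_2\le\|u\|_1\le1$. So each tensor $B_U(u_K,\cdot)$ has norm at most one. By (★), conditioned on $B_U$, the vector $\Delta_a$ is a Gaussian polynomial of degree at most $k-1$ with $L_2$ norm at most $2^k/\sigma$. Thus, except with probability $\delta/2$, all $\|\Delta_a\|\le C_k\log^{(k-1)/2}(2/\delta)/\sigma$.

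By (4), the privacy loss is
$$\ln\frac{p(o\mid X)}{p(o\mid X')}=\sum_a\Big(\tfrac12\|\Delta_a\|^2-\langle\Delta_a,g_a\rangle\Big),$$
where $g_a$ is the noise in measurement $a$. Given the earlier transcript, $\langle\Delta_a,g_a\rangle$ is normal with variance $\|\Delta_a\|^2$. So, except with probability $\delta/2$, all these inner products are at most $C_k\sqrt{\log(2/\delta)}\,\|\Delta_a\|$ in absolute value. The loss is therefore at most $\varepsilon$ with probability at least $1-\delta$, which implies $(\varepsilon,\delta)$-differential privacy.

**Accuracy.** Apply Lemma 13 with $\lambda=1$, using $r\ge1/(2\varepsilon)$.

**Running time.** There are at most $C_k$ calls, on tensors with at most $mN^k$ entries. The variational formula in Lemma 6 and Schur complements express steps 2 and 3 of Estimate as semidefinite programs of polynomial size. All the norms involved are within polynomial factors of the Euclidean norm, and only factor-two solutions are needed. These can be found in polynomial time. ∎

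#### Pure privacy

We replace the transcript density by a normalized upper envelope. Such envelopes were used for private extension in [BCSZ18] and for linear query release in [Fit26]. Here we bound the mass of the envelope by randomized rounding, in the style of Maurey's empirical method.

*Proof of Theorem 3.* Regard $X$ as a point of $\mathbb R^n$ with $n=kN$. Set
$$\eta=\frac{\varepsilon}{2k},\qquad\tau=\frac2\eta\ln(4n),\qquad\sigma=\frac{C_k\ell^k}{\varepsilon},$$
with $C_k$ large enough that, in particular, $\sigma\ge\tau$. Call $(o,X)$ *good* if, for every coordinate $i\in[n]$,
$$\sum_a\mathbb E_\xi\|\partial_iv_a(X+\sigma\xi;o)\|^2<\eta/\tau,$$
where $\xi$ is standard Gaussian.

For $o\sim p(\cdot\mid X)$, the pair is good with probability at least $1/2$. Indeed, each nonzero derivative is either a fixed vector of norm $1/\sigma$, or $\sigma^{-1}$ times a slice of $B_U$ evaluated at $z+\xi$. View the latter as a polynomial in $z$ with values in $L_2(\xi)$. By (★), hypercontractivity and a union bound, with probability at least $1/2$ all the sums are at most $C_k\ell^{k-1}/\sigma^2$. This is below $\eta/\tau$ when the constant in $\sigma$ is large.

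Define
$$q(o\mid X)=\sup_{X':\,(o,X')\text{ good}}e^{-\eta\|X'-X\|_1}\,p(o\mid X'),$$
with value zero if there is no such $X'$. Goodness is an open condition on $X'$, so the supremum may be taken over rational points and is measurable. Taking $X'=X$ shows $\int q(o\mid X)\,do\ge1/2$. We claim that
$$q(o\mid X)\le\sum_{\zeta\in\mathbb Z^n}(4n)^{-\|\zeta\|_1}\,p(o\mid X+\tau\zeta).\tag{5}$$

To prove (5), fix a good pair $(o,X')$. Round each coordinate of $X'$ independently and without bias to an adjacent point of $X_i+\tau\mathbb Z$, obtaining $X''$. Then $\mathbb E\|X''-X\|_1=\|X'-X\|_1$. The variance $\omega_i$ of coordinate $i$ is at most $\min\{\sigma^2,\tau|X'_i-X_i|\}$.

Each $v_a$ is affine in every coordinate. Hence $\mathbb Ev_a(X'')=v_a(X')$ and, writing $\partial_K$ for mixed partial derivatives,
$$\mathbb E\|v_a(X'')-v_a(X')\|^2=\sum_{\emptyset\ne K\subseteq[n]}\|\partial_Kv_a(X')\|^2\prod_{i\in K}\omega_i\le\sum_i\omega_i\,\mathbb E_\xi\|\partial_iv_a(X'+\sigma\xi)\|^2.$$
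By goodness, the sum of these quantities over $a$ is at most $\eta\|X'-X\|_1$. Now (4) gives
$$\mathbb E\Big[\ln p(o\mid X'')-\tfrac\eta2\|X''-X\|_1\Big]\ge\ln p(o\mid X')-\eta\|X'-X\|_1.$$
Some outcome $X''=X+\tau\zeta$ is at least as large as this expectation. Since $e^{-\eta\tau/2}=1/(4n)$, this proves (5).

The weights in (5) sum to $(1+2/(4n-1))^n<2$. So $q(\cdot\mid X)$ has total mass between $1/2$ and $2$. On input $x$, our algorithm sets $X=(x,\dots,x)$, samples $o$ with density proportional to $q(o\mid X)$, and returns the output that Algorithm 1 computes from $o$.

**Privacy.** Passing to a neighbor moves $X$ by at most $k$ in $\ell_1$. Both $q(o\mid X)$ and its integral change by a factor of at most $e^{\eta k}$. The algorithm is therefore $(\varepsilon,0)$-differentially private.

**Accuracy.** By (5), the sampled density is at most four times that of the following experiment. Draw $\zeta$ with probability proportional to $(4n)^{-\|\zeta\|_1}$, and run Algorithm 1 on $X+\tau\zeta$.

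Put $\lambda=1+\|\zeta\|_1$. Lemma 13 bounds the error of this experiment relative to $F(X+\tau\zeta)$. Every column of a matrix $A$ satisfies $\|W^{1/2}Ae_i\|\le\gamma(A)$. Integrating (1) along a segment therefore gives
$$\|W^{1/2}(F(X+\tau\zeta)-f(x))\|\le C_k(\sigma/r)^k\lambda^k\operatorname{LB}(f,x).$$
Finally, $\mathbb E\,2^{\|\zeta\|_1}\le(1+2/(2n-1))^n\le e^2$, so $\mathbb E\lambda^{2k}\le C_k$. Averaging over $\zeta$ proves the bound. ∎

*Proof of Corollary 4.* The upper bound in (a) is Theorem 3. For the lower bound, any $x\in\Omega$ lies in a box $x_0+[0,\kappa r]^N\subseteq\Omega$ with $x_0$ integral. Lemma 5 gives $\operatorname{LB}(f,x)\le C_k\operatorname{LB}(f,x_0)$, and Theorem 1 applies at $x_0$.

For the lower bound in (b), apply Theorem 1 with privacy parameter $1$, $\kappa=1$ and $x=0$. For the upper bound, Lemma 5 on the unit cube gives $\operatorname{LB}(f,x)\le C_kr^k\max_{[0,1]^N}\gamma(Jf)$ for $x\in\{0,1\}^N$. Now use Theorem 3. ∎

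### Generalizations and Applications

#### Convolution with a private filter

Let the database be a pair $(x,h)$ of sequences of length $N$, and let $f(x,h)=x*h$ be their circular convolution. Hats denote the unitary Fourier transform.

**Corollary 14.** For this map,
$$\operatorname{LB}(f,(x,h))=\Theta\Big(\frac{\|\hat x\|_1+\|\hat h\|_1}{\varepsilon\sqrt N}+\frac{\sqrt N}{\varepsilon^2}\Big).$$

*Proof.* The Jacobian consists of the circulant matrices of $h$ and $x$, side by side. The circulant matrix of $h$ has $\gamma=\|\hat h\|_1/\sqrt N$. Uniform weights give the lower bound here, and the Fourier factorization gives the upper bound.

For $u\in[0,r]^N$ we have $\|\hat u\|_1\le rN$. Conversely, take $u=r(\mathbf 1\pm\chi)/2$ with random signs $\chi$, for which $\mathbb E\|\hat\chi\|_1=\Omega(N)$. By the triangle inequality, some such $u$ has $\|\hat h+\hat u\|_1=\Omega(rN)$. Hence $\max_u\|\hat h+\hat u\|_1=\Theta(\|\hat h\|_1+rN)$, and likewise for $x$. ∎

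Up to logarithmic factors, the first term is the error in [FMN13] for protecting each sequence while the other is public. The second term is the entire additional cost of protecting both.

#### Rooted subgraph counts

Fix a graph $H$ with at least one edge and no isolated vertices, and a set $Z\subseteq V(H)$ of roots. The database is a graph on $[n]$, and neighbors differ in one edge. For each injection $Z\to[n]$, we ask how many ways it extends to an injective homomorphism from $H$ to the database.

For an edge $e$ of $H$, let $\nu_e$ be the size of a largest matching of $H$ between $e\setminus Z$ and $Z\setminus e$. Put
$$\alpha(H,Z)=\max_{e\in E(H)}\Big(|V(H)\setminus(Z\cup e)|+\frac{\nu_e}{2}\Big).$$

**Corollary 15.** For constant $\varepsilon\le1$ and any $0\le\delta\le\varepsilon/6$, the optimal worst-case error of this workload is $n^{\alpha(H,Z)}$, up to polylogarithmic factors in $n$. It is attained in polynomial time when $\delta\ge1/\mathrm{poly}(n)$.

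*Proof.* The workload is multilinear of degree $|E(H)|$. By Corollary 4(b) and Theorem 2, it suffices to show $\max_{y\in[0,1]^N}\gamma(Jf(y))=\Theta(n^\alpha)$, where $N=\binom n2$.

*Upper bound.* Write $Jf(y)$ as a sum over the differentiated edge $e$, its two orientations, and the placements of $V(H)\setminus(Z\cup e)$. Each summand is an entrywise product of a bounded number of matrices.

Factors depending only on the row or only on the column have $\gamma_2\le1$. Equality and inequality tests between a row coordinate and a column coordinate have $\gamma_2\le2$. The remaining factors come from edges between $e\setminus Z$ and $Z\setminus e$. By König's theorem, $\nu_e$ vertices cover these edges. The product of the factors assigned to one such vertex has entries in $[0,1]$ and at most $n$ distinct rows or columns, so its $\gamma_2$ norm is at most $\sqrt n$. Since $\gamma\le\gamma_2$ and $\gamma_2$ is submultiplicative under entrywise products, the upper bound follows.

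*Lower bound.* Fix a maximizing edge $e$ and a largest matching for it. Choose disjoint classes $I_v\subseteq[n]$, $v\in V(H)$, of a common size $n'=\Theta(n)$ that is a power of two. For each edge $e'\ne e$, let $u_{e'}$ be supported on the pairs joining the two classes of $e'$. On those pairs, let it be a Hadamard matrix if $e'$ is in the matching, and all ones otherwise.

By Lemma 5, it suffices to bound from below the $\gamma$ norm of the coefficient of $\prod t_{e'}$ in $Jf(\sum t_{e'}u_{e'})$. Keep only the rows that place each root in its own class and the columns that join the two classes of $e$.

A contributing embedding uses each edge class once. As $H$ has no isolated vertices, it induces an automorphism of $H$ that fixes the roots. All such automorphisms contribute equally. The submatrix is therefore a positive integer multiple of $(n')^{|V(H)\setminus(Z\cup e)|}$ times a Kronecker product. The factors of this product are identity matrices, all-ones vectors, and $\nu_e$ Hadamard matrices.

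Divide the trace norm of each factor by the square root of its number of entries. The result is $\sqrt{n'}$ for a Hadamard matrix and $1$ for the others. The retained rows are a constant fraction of all rows, so uniform weights give $\gamma=\Omega(n^\alpha)$. ∎

For example, consider counting the paths with $j\ge3$ edges between all pairs of vertices. Here $\alpha=j-2$. So all $\Theta(n^2)$ counts can be released with essentially the error needed for one of them. Gaussian noise calibrated to the $\ell_2$ sensitivity has error of order at least $n^{j-3/2}$.

### Conclusion

For polynomial queries of constant degree, the factorization norm of the Jacobian plays the role that the factorization norm of the query matrix plays for linear queries. Several questions remain. Our ratio is $\log^{O(k^2)}$, and we do not know whether a ratio depending only on $k$ is possible for fixed privacy parameters. On the Boolean cube, our bounds do not match as $\varepsilon\to0$. We do not exploit a bound on database size, and the algorithm for pure privacy is not efficient.

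## REFERENCES

[AD20] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

[BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518.

[BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.

[CLPS24] K. Chaudhuri, P.-L. Loh, S. Pandey, P. Sarkar. On differentially private U statistics. arXiv:2407.04945.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DS14] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.

[ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

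[Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[FMN13] N. Fawaz, S. Muthukrishnan, A. Nikolov. Nearly optimal private convolution. ESA 2013; arXiv:1301.6447. See also the patent application *Method and apparatus for nearly optimal private convolution*.

[GKKMS23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. NeurIPS 2023; arXiv:2406.16305.

[HP93] U. Haagerup, G. Pisier. Bounded linear operators between C\*-algebras. Duke Math. J. 71, 1993.

[HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[IMC21] J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security 2021.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*, Chapter 5. Cambridge University Press, 1997.

[KRSY11] V. Karwa, S. Raskhodnikova, A. Smith, G. Yaroslavtsev. Private analysis of graph structure. VLDB 2011.

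[LKH23] T.-C. Lin, I. Kim, M.-H. Hsieh. A new operator extension of strong subadditivity of quantum entropy. Lett. Math. Phys. 113, 2023.

[LNT25] C. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499.

[LSS08] T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. CCC 2008.

[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[NTU26] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.

[NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.

[PX25] P. Peng, H. Xu. Differentially private synthetic graphs preserving triangle-motif cuts. COLT 2025.

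[Tro15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.

[TS13] R. Tomioka, T. Suzuki. Convex tensor decomposition via structured Schatten norm regularization. NIPS 2013.
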